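# The degree of perturbation needed to reach every limit of a linear program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a linear program in standard form with $m$ equations, and consider the compact sets that arise as limits of its feasible set under vanishing perturbations of the data. We show that each of them is reached along a polynomial perturbation of degree at most $m+1$, and is approximated by limits along perturbations of degree at most $\lceil (m+1)/2\rceil$. For $m\ge 11$ neither degree can be lowered, even for programs of full rank. Linear perturbations reach every limit once $m^2$ idle variables are appended, and for $m\ge4$ as many as $m^2-10$ can be necessary. For second-order cone programs with $m\ge2$ equations, degree $\lceil(2^m-1)/m\rceil$ can be necessary.

## 1 Introduction

An arbitrarily small change in the constraint matrix of a linear program can move its feasible set by a fixed amount. This effect is usually studied by letting the data depend on a small parameter (see [3], [8], [10], [13]), and it was first attributed to a loss of rank. Avrachenkov, Burachik, Filar and Gaitsgory [1] analyzed the *pseudo-singular* case, in which the rank is full but the Slater condition fails. They described the limit of the feasible set under a *linear* perturbation by layers of added constraints (see also [2]).

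In these works the perturbation is given and its limit is sought. Here we fix only the unperturbed program and consider all the limits that vanishing perturbations can produce. *Do linear perturbations produce them all? If not, what degree is needed?*

To make this precise, write the data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ as one matrix $M=[-b,A]$, with columns numbered $0,\dots,n$, and put
$$\theta(M)=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}.$$
Convergence of sets will mean that they are eventually nonempty and compact and converge in the Hausdorff metric. Closures of families of sets refer to the same metric.

**Definition 1.1** *A set $P$ is a* limit set *of $M$ if $\theta(M_s)\to P$ for some sequence $M_s\to M$. The family of limit sets is denoted by $\mathcal L(M)$.*

Along such a sequence the maximum of $\langle c,x\rangle$ tends to $\max_{x\in P}\langle c,x\rangle$. Thus $P$ records the limiting optimal values for all objectives at once.

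Degree can be traded for additional variables, and we keep track of both. Let $M^{[q]}$ be obtained from $M$ by appending $q$ *idle variables* $t\ge0$ and the $q$ equations $t=\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

**Definition 1.2** *We write $P\in\mathcal L_{d,q}(M)$ if there is a polynomial matrix $M(\varepsilon)$ of degree at most $d$ with $M(0)=M^{[q]}$ and $\theta(M(\varepsilon))\to P\times\{\mathbf 1\}$ as $\varepsilon\downarrow0$.*

The limits studied in [1] belong to $\mathcal L_{1,0}(M)$. We show that the answer to our question is governed by the product $d(m+q)$:

| Goal | Always sufficient | Necessary for some full-rank program ($m\ge4$) |
|---|---|---|
| Reach every limit set | $d(m+q)\ge m(m+1)$ | $d(m+q)\ge m(m+1)-10$ |
| Approximate every limit set | $d(m+q)\ge \frac12m(m+1)$ | $d(m+q)\ge \frac12m(m+1)-4$ |

For $q=0$ and $m\ge11$ this determines both worst-case degrees exactly. They do not depend on the number of variables.

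Limits of general sequences of polyhedra are known to be polyhedra under suitable bounds [6], but we know of no published bound on the degree needed to reach them. General bounds for the curve selection lemma are exponential in the number of parameters [4]. The analogous quantity for the border rank of tensors, the error degree, has an exponential upper bound [11], with polynomial bounds for special classes [9].

The paper has five sections. Section 2 gives an elementary example, which also confirms a conjecture of [1], and states the upper bounds (Theorem 2.1). They are proved in Section 3. Section 4 contains the lower bounds (Theorem 4.1). Section 5 shows that second-order cone constraints can make the degree exponential (Theorem 5.1).

## 2 Perturbations of degree $m+1$

Linear perturbations already miss a limit set of the unperturbed program of [1, Example 2.1].

**Example 2.1** Let $A=[1\ 0\ 0]$ and $b=0$. The nonnegative solutions of
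$$x_1+\varepsilon x_2+\varepsilon^2x_3=\varepsilon^2$$
converge to the segment $P$ joining $0$ and $(0,0,1)$. A linear perturbation has the form
$$(1+\varepsilon a_1)x_1+\varepsilon a_2x_2+\varepsilon a_3x_3=\varepsilon\beta .$$
For small $\varepsilon>0$ its feasible set is nonempty and bounded only if $a_2,a_3>0$ and $\beta\ge0$. The limit is then a triangle or a point, so $P\notin\mathcal L_{1,0}(M)$. On the other hand, $P\in\mathcal L_{1,1}(M)$, as is shown by
$$x_1+\varepsilon x_2+\varepsilon t=\varepsilon,\qquad t-\varepsilon x_3=1-\varepsilon. \tag{2.1}$$

**Remark 2.1** It is conjectured in [1, Section 5] that the lexicographic Slater condition LS-$k$ does not imply the extended Slater condition ES-$k$. System (2.1) confirms this. It has the positive solution $(\varepsilon^2/3,\ \varepsilon/3,\ 1/3,\ 1-2\varepsilon/3)$, so LS-2 holds. In the notation of [1], any ES-$k$ would require $x_2^0>0$, $x_1^1\ge0$, $t^0=1$ and $x_1^1+x_2^0+t^0=1$, which is impossible.

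Our first main result needs no rank or Slater assumption.

**Theorem 2.1** *Let $M$ have $m$ rows, and let $d\ge1$ and $q\ge0$ be integers.*

*(i) If $d(m+q)\ge m(m+1)$, then $\mathcal L(M)\subset\mathcal L_{d,q}(M)$.*

*(ii) If $d(m+q)\ge \frac12m(m+1)$, then $\mathcal L(M)\subset\operatorname{cl}\mathcal L_{d,q}(M)$.*

In particular, (i) applies with $(d,q)=(m+1,0)$ and with $(d,q)=(1,m^2)$.

## 3 Proof of Theorem 2.1

We first assign small integer orders to the equations. We then show that only the average of these orders matters for the degree.

Call $N=[-b,A]$ *regular* if $A$ has full row rank and $\theta(N)$ is bounded and contains a positive point. The following facts are classical (see [13], [14]).

**Lemma 3.1** *Let $N_s\to N=[-b,A]$, where $A$ has full row rank and $\theta(N)$ contains a positive point. Then every point of $\theta(N)$ is a limit of positive points of $\theta(N_s)$. If $N$ is regular, then $N_s$ is regular for large $s$ and $\theta(N_s)\to\theta(N)$.*

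**Proof.** By the rank assumption, a vanishing correction moves a positive point of $\theta(N)$ into $\theta(N_s)$. Positive points are dense in $\theta(N)$, which gives the first statement. An unbounded sequence of points of the sets $\theta(N_s)$ would give, after normalization, a nonzero recession direction of $\theta(N)$. Finally, all cluster points of such sequences lie in $\theta(N)$. $\square$

**Definition 3.1** *A* scaling *of $M$ consists of a nonsingular matrix $G$, a regular matrix $N$ of the same size as $M$, and nonnegative integers $w_1,\dots,w_m$, $l_0,\dots,l_n$, with $l_0=0$, such that*
$$(GM)_{ij}=0\ \text{ if } l_j<w_i,\qquad N_{ij}=(GM)_{ij}\ \text{ if } l_j=w_i,\qquad N_{ij}=0\ \text{ if } l_j>w_i. \tag{3.1}$$
*Its* cost *is $\sum_i w_i$. Its* image *is $\Pi_l\theta(N)$, where $\Pi_l$ replaces the coordinates with $l_j>0$ by zero.*

The next lemma adapts the generalized Hilbert–Mumford criterion of [5, Proposition 6] to our setting. What we need from it is the bound on the cost.

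**Lemma 3.2** *Let $M_s=[-b_s,A_s]\to M$ and $\theta(M_s)\to P$, with $\operatorname{rank}A_s=m$. Then $P$ is the image of a scaling of $M$ with all $w_i$ even and cost at most $m(m+1)$.*

**Proof.** Replacing $b_s$ by $b_s+\delta A_s\mathbf 1$ gives a feasible set that contains $\theta(M_s)+\delta\mathbf 1$ and tends to $\theta(M_s)$ as $\delta\downarrow0$. We may therefore assume that each $\theta(M_s)$ contains a positive point.

Put $\sigma_{s,0}=1$, $\sigma_{s,j}=\max\{x_j:x\in\theta(M_s)\}$ and $D_s=\operatorname{diag}(\sigma_{s,j})$. The singular value decomposition gives
$$G_sM_sD_s=\operatorname{diag}(\tau_{s,i})\,N_s, \tag{3.2}$$
where $G_s$ is orthogonal, $\tau_{s,i}>0$, and $N_s$ has orthonormal rows. The numbers $\sigma_{s,j}$ and $\tau_{s,i}$ are bounded. Pass to a subsequence along which $G_s\to G$, $N_s\to N$, and all ratios of these numbers converge in $[0,\infty]$.

The set $\theta(N_s)$ lies in $[0,1]^n$. It contains a point with all coordinates at least $1/n$, namely an average of maximizers of the coordinates. Hence $\theta(N)$ contains a positive point. Since $N$ has rank $m$ and is feasible, its last $n$ columns have rank $m$. By Lemma 3.1, $\theta(N)\subset[0,1]^n$. Thus $N$ is regular.

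Call two of the sequences $\sigma_{\cdot,j}$, $\tau_{\cdot,i}$ equivalent if their ratio has a finite positive limit. Replace each sequence by a fixed representative of its class, using the constant $1$ for the class of $\sigma_{\cdot,0}$. To retain (3.2), multiply the rows and columns of $N_s$ by the corresponding factors. These have positive limits, so the new limit $N$ is again regular.

The classes are ordered by size, and the class of $1$ is the largest. Give it level $0$. Give the other classes that contain some $\tau_{\cdot,i}$ the levels $2,4,6,\dots$ in decreasing order of size. Give each remaining class the level of the nearest larger even-level class, plus one.

Let $w_i$ and $l_j$ be the levels of $\tau_{\cdot,i}$ and $\sigma_{\cdot,j}$. Then $\tau_{s,i}/\sigma_{s,j}$ tends to $0$, $1$ or $\infty$ according as $l_j<w_i$, $l_j=w_i$ or $l_j>w_i$. So (3.2) gives (3.1). Also, $\sigma_{s,j}$ equals $1$ if $l_j=0$ and tends to $0$ otherwise, so Lemma 3.1 gives $P=\Pi_l\theta(N)$. The $i$th smallest of the $w_i$ is at most $2i$, which bounds the cost. $\square$

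**Lemma 3.3** *The image of a scaling with all $w_i$ even is a limit of images of scalings of half its cost.*

**Proof.** Put $w_i'=w_i/2$ and $l_j'=\lfloor l_j/2\rfloor$. For $\delta>0$, obtain $N_\delta$ from $N$ by replacing each zero entry with $l_j=w_i+1$ by $\delta(GM)_{ij}$. For small $\delta$ this matrix is regular. Obtain $N'$ from $N_\delta$ by dividing the columns with odd $l_j$ by $\delta$.

We have $l_j'<w_i'$ exactly when $l_j<w_i$, and $l_j'=w_i'$ exactly when $l_j\in\{w_i,w_i+1\}$. Hence $(G,N',w',l')$ is a scaling. Its image is obtained from $\theta(N_\delta)$ by multiplying coordinate $j$ by $1$, $\delta$ or $0$ according as $l_j=0$, $l_j=1$ or $l_j\ge2$. By Lemma 3.1, this tends to $\Pi_l\theta(N)$ as $\delta\downarrow0$. $\square$

In the next lemma, equations of low order lend their unused coefficients to equations of high order. The statement is of the same kind as Rosenbrock's theorem on assigning invariant factors [15]. We give a direct proof.

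**Lemma 3.4** *Let $w_1,\dots,w_r$ be nonnegative integers with $\sum_i w_i\le rd$. There is a polynomial $r\times r$ matrix $R(\varepsilon)$, with $R(0)=I$, such that for every polynomial vector $f$ some polynomial vector $g$ of degree at most $d$ satisfies*
$$(Rg)_i=f_i+O(\varepsilon^{w_i+1}),\qquad i=1,\dots,r.$$

**Proof.** Call a pair of integers $(k,e)$ *spare* if $w_k<e\le d$, and call $(i,e')$ *missing* if $d<e'\le w_i$. There are at least as many spare pairs as missing ones. List each kind lexicographically, and match each missing pair with the spare pair in the same position. The positions have the form $e+\varphi_k$ and $e'+\psi_i$, with offsets depending only on the row.

If a missing pair $(i,e')$ is matched with $(k,e)$, put $R_{ik}=\varepsilon^{\varphi_k-\psi_i}$. The exponent equals $e'-e\ge1$. Let the diagonal entries of $R$ be $1$ and all remaining entries be $0$.

For $w_k\le d$, let $g_k$ be the truncation of $f_k$ at degree $w_k$, plus $\sum_{w_k<e\le d}\gamma_{k,e}\varepsilon^e$. Since $(Rg)_k=g_k$, row $k$ is correct for any choice of the unknowns $\gamma_{k,e}$.

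For a missing pair $(i,e')$, the coefficient of $\varepsilon^{e'}$ in $\sum_{k\ne i}R_{ik}g_k$ involves $\gamma_{k,e}$ exactly when $e+\varphi_k=e'+\psi_i$. So it involves only the matched unknown, with coefficient one. Choose that unknown to obtain the corresponding coefficient of $f_i$.

Finally, for $w_i>d$, choose $g_i$ to correct degrees $0,\dots,d$ in row $i$. This affects no other row. $\square$

**Proof of Theorem 2.1.** Let $M_s\to M$ and $\theta(M_s)\to P$. We first reduce to the case $\operatorname{rank}A_s=m$. Along a subsequence, $\operatorname{rank}A_s=\operatorname{rank}M_s=r\ge1$ is constant, and there are orthogonal matrices $O_s\to O$ such that the last $m-r$ rows of $O_sM_s$ vanish. The same rows of $OM$ vanish. It suffices to perturb the first $r$ rows of $OM$ and then undo $O$. The hypotheses remain valid for $r$, because $r(r+1)/(r+q)$ increases with $r$.

By Lemmas 3.2 and 3.3, it remains to show that the image of a scaling of cost at most $d(m+q)$ belongs to $\mathcal L_{d,q}(M)$. Extend the scaling to $M^{[q]}$, using $G\oplus I$, $N^{[q]}$ and level $0$ for the new rows and columns. The cost is unchanged, and we keep the notation $G,M,N$. Define
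$$F_{ij}(\varepsilon)=\begin{cases}(GM)_{ij},& l_j\ge w_i,\\ \varepsilon^{w_i-l_j}N_{ij},& l_j<w_i.\end{cases}$$
Write $\varepsilon^{-w}$ and $\varepsilon^l$ for the diagonal matrices with the indicated exponents. By (3.1), $F(0)=GM$ and $\varepsilon^{-w}F(\varepsilon)\varepsilon^{l}\to N$.

Apply Lemma 3.4, with $r=m+q$, to each column of $F$. This gives a matrix $Z(\varepsilon)$ of degree at most $d$ such that row $i$ of $RZ-F$ is $O(\varepsilon^{w_i+1})$. Consequently,
$$Z(0)=GM,\qquad \varepsilon^{-w}R(\varepsilon)Z(\varepsilon)\varepsilon^{l}\to N .$$
Nonsingular row operations do not change feasible sets. By Lemma 3.1, the feasible sets of the perturbation $G^{-1}Z(\varepsilon)$ converge to $\Pi_l\theta(N)$. $\square$

## 4 Sharpness of the bounds

Let $m\ge4$ and $p=2m-2$. Consider nonnegative variables $x\in\mathbb R^{m-1}$, $z\in\mathbb R^p$, subject to the $m$ independent equations
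$$z_{2i}+z_{2i+1}=0\quad(i=1,\dots,m-3),\qquad z_{p-2}=z_{p-1}=z_p=0. \tag{4.1}$$
Denote the data by $M$, and write the equations as $Bz=0$. The columns of $B$ are a zero vector, $m-3$ unit vectors that occur twice, and three unit vectors that occur once. Let $P$ be the cross-polytope
$$P=\Big\{(x,0):\ \sum_{i=1}^{m-1}|x_i-2|\le1\Big\}.$$

**Theorem 4.1** *For $m\ge4$, the set $P$ is a limit set of (4.1). Moreover:*

*(i) If $P\in\mathcal L_{d,q}(M)$, then $d(m+q)\ge m(m+1)-10$.*

*(ii) If $P\in\operatorname{cl}\mathcal L_{d,q}(M)$, then $d(m+q)\ge\frac12m(m+1)-4$.*

Taking $q=0$ and using Theorem 2.1, we obtain the following.

**Corollary 4.1** *Let $m\ge11$. The least degree that reaches every limit set of every program with $m$ equations is $m+1$. The least degree whose limits are always dense among the limit sets is $\lceil(m+1)/2\rceil$. Both statements remain true for programs of full rank.*

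The following lemma is stated for a general cone, since it is used again in Section 5. We write $\operatorname{ord}$ for the order of vanishing at $\varepsilon=0$.

**Lemma 4.1** *Consider a system $Bz=0$, $x\in\mathbb R^{m-1}_+$, $z\in K$, with $m$ equations and a closed convex cone $K$. Suppose that a perturbation of degree at most $d$, with $q$ idle variables, has limit $P'\times\{\mathbf 1\}$, where $P'$ is not a point and $x>0$ on $P'$. Then there are rational matrices $E(\varepsilon)$ and $B(\varepsilon)$ without poles at $0$, with $E$ of size $m\times m$ and $B(0)=B$, such that*
$$W:=\operatorname{ord}\det E\le d(m+q). \tag{4.2}$$
*For small $\varepsilon>0$, the feasible set, with $t$ omitted, is*
$$\{(x,z):\ z\in K,\ (1,x)=E(\varepsilon)^{-1}B(\varepsilon)z\},$$
*and the first coordinate of $E(\varepsilon)^{-1}B(\varepsilon)z$ is positive for all $z\in K\setminus\{0\}$.*

**Proof.** Fix a small $\varepsilon>0$, homogenize the equations with a variable $x_0$, and put $\xi=(x_0,x)$. Let $L$ be the space of solutions $(\xi,t,z)$. Let $C\subset L$ be the cone given by $\xi\ge0$, $t\ge0$, $z\in K$. The feasible set is nonempty and bounded, so every nonzero element of $C$ has $x_0>0$. By the assumption on $P'$, it then has $\xi>0$ and $t>0$.

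We claim that every $v\in L$ with $z$-part in $K$ belongs to $C$. Otherwise, choose a nonzero $v'\in C$ that is not proportional to $v$; the feasible set has more than one point, so this is possible. The segment from $v'$ to $v$ misses the origin. Its last point in $C$ has a zero coordinate in $(\xi,t)$, a contradiction.

In particular, if $v\in L$ has $z=0$, then $\pm v\in C$, so $v=0$. Thus the square submatrix formed by the columns of $(\xi,t)$ is nonsingular. Its determinant is a nonzero polynomial of degree at most $d(m+q)$.

The coefficient matrix of $t$ in the appended equations is $I$ at $\varepsilon=0$. Solve them for $t$ and substitute into the other equations to get $E(\varepsilon)\xi=B(\varepsilon)z$, with $B(0)=B$. Schur's determinant formula gives (4.2). The remaining statements follow from the claim. $\square$

**Proof of Theorem 4.1.** *Step 1: $P$ is a limit set.* The system
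$$y_{2i}-y_{2i-1}=x_i-2\quad(i=1,\dots,m-1),\qquad \sum_{j=1}^p y_j=1,\qquad x,y\ge0$$
is regular, and its projection on $x$ is the cross-polytope. For $i\le m-3$, add $\varepsilon y_{2i+1}$ to the left side of equation $i$ and multiply that equation by $\varepsilon^{2i}$. Multiply the last three equations by $\varepsilon^{p-2}$. Then substitute $z_j=\varepsilon^{\min(j,p-2)}y_j$.

The resulting system is polynomial in $\varepsilon$, and its feasible sets tend to $P$ by Lemma 3.1. At $\varepsilon=0$ its first $m-3$ equations are those of (4.1). The other three are $z_{p-2}=0$, $z_p-z_{p-1}=0$ and $z_{p-2}+z_{p-1}+z_p=0$. A constant nonsingular row operation turns them into the last three equations of (4.1).

*Step 2: a determinant identity.* Let $P'\in\mathcal L_{d,q}(M)$ be equal to $P$ in case (i), and sufficiently close to $P$ in case (ii). By Lemma 4.1, the perturbed feasible set is a simplex with $p$ vertices $(x^j(\varepsilon),\lambda_j(\varepsilon)e_j)$, where $\lambda_j>0$. The vertices are bounded rational functions of $\varepsilon$, so they have no poles at $0$.

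Put $l_j=\operatorname{ord}\lambda_j$. Then $l_j\ge0$, and $l_j\ge1$ in case (i). Call $l(J)=\sum_{j\in J}l_j$ the *weight* of $J$. Let $V(\varepsilon)$ have columns $(1,x^j(\varepsilon))$. Since $EV_j=\lambda_jB_j(\varepsilon)$, every ordered set $J$ of $m$ indices satisfies
$$\det E(\varepsilon)\,\det V_J(\varepsilon)=\det B_J(\varepsilon)\prod_{j\in J}\lambda_j(\varepsilon). \tag{4.3}$$

The set $P'$ is the convex hull of the $p$ limiting vertices, and $P$ has exactly $p$ vertices. By compactness, if $P'$ is close to $P$, the columns of $V(0)$ are close, in some order, to the $p$ vectors $(1,\,2\cdot\mathbf 1\pm e_i)$. Let $U$ be the matrix of these vectors in that order. We take $P'$ so close to $P$ that $\det V_J(0)$ has the sign of $\det U_J$ whenever the latter is nonzero. In case (i), $V(0)=U$.

Write $j'$ for the index of the vertex opposite to $j$. The rank of a set of columns of $U$ is the number of opposite pairs it meets, plus one if it contains a whole pair. So the $U$-bases are the $m$-element sets that meet every pair. The $B$-bases are the $m$-element sets that contain each unit vector once.

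Comparing orders and signs in (4.3) gives the following facts.

(a) Every $B$-basis has weight at least $W$. In case (i), a $B$-basis of weight $W$ is a $U$-basis.

(b) Every $U$-basis $J$ has weight at most $W$. If its weight is $W$, then it is a $B$-basis, and $\det B_J\det U_J$ has the sign of $\det E(\varepsilon)$.

(c) If $J$ and $J-j+r$ are distinct $U$-bases of weight $W$, then $B_r=B_j$, and $U_j$ has a positive coefficient in the expansion of $U_r$ in the basis $J$.

To see (c), note that both sets are $B$-bases by (b), so $B_r=B_j$. The exchange leaves $\det B_J$ unchanged, and so it preserves the sign of $\det U_J$. Cramer's rule gives the assertion.

*Step 3: some $U$-basis has weight $W$.* Sort the indices by increasing weight, and let
$$(\nu_1,\dots,\nu_m)=(2,4,\dots,2m-4,\ 2m-3,\ 2m-2).$$
Any $\nu_i$ columns of $B$ have rank at least $i$. Hence we can choose a $B$-basis whose $i$th element has position at most $\nu_i$.

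Any $p+1-\nu_i$ columns of $U$ have rank at least $m+1-i$. This is clear for $i\ge m-1$. For $i\le m-2$ there are $2(m-i)-1$ columns, which are either independent or contain a whole pair and meet at least $m-i$ pairs. Choosing from the heavy end, we get a $U$-basis whose $i$th element has position at least $\nu_i$.

This $U$-basis is at least as heavy as the $B$-basis. By (a) and (b), both have weight $W$.

*Step 4: a heaviest $U$-basis.* Among the indices $\alpha$ with $l_\alpha\le l_{\alpha'}$, choose one that maximizes $\mu=l_\alpha$. Let $J$ consist of $\alpha$, $\alpha'$ and a heaviest member of every other pair. This is a heaviest $U$-basis, so $l(J)=W$. Its complement $S$ has $m-2$ elements, each of weight at most $\mu$.

For $r\in S$ we have $U_r=U_\alpha+U_{\alpha'}-U_{r'}$. If $l_r=l_{r'}$, the $U$-basis $J-r'+r$ would contradict (c). Therefore
$$l_r<l_{r'}\qquad(r\in S). \tag{4.4}$$

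Suppose that $r\in S$ has $l_r=\mu$. Then $J-\alpha+r$ is a $U$-basis of weight $W$, so $B_r=B_\alpha$ by (c). There is thus at most one such $r$. If it exists, it could have been chosen in place of $\alpha$, and (4.4) for that choice gives $l_{\alpha'}>\mu$.

It follows that $S_0=\{r\in S:l_r<\mu\}$ has $k$ elements, where $k=m-2$ or $k=m-3$.

*Step 5: a chain of orders.* Let $r\in S_0$ with $B_r\ne0$. As $J$ is a $B$-basis, there is $j\in J$ with $B_j=B_r$. Applying (a) to $J-j+r$ gives $l_j\le l_r<\mu$. Hence $j\notin\{\alpha,\alpha'\}$, and $j=\rho'$ for some $\rho\in S$. By (4.4),
$$l_\rho<l_{\rho'}\le l_r,$$
so $\rho\in S_0$ and $\rho\ne r$. In case (i) the second inequality is also strict. Otherwise $J-\rho'+r$ would be a $U$-basis by (a), although it misses the pair $\{\rho,\rho'\}$.

The map $r\mapsto\rho$ is injective and strictly decreases weight. It is defined on all of $S_0$ except at the zero column of $B$. Therefore $S_0$ forms a single chain $r_1,\dots,r_k$, with
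$$l_{r_1}<l_{r_1'}\le l_{r_2}<l_{r_2'}\le\dots\le l_{r_k}<l_{r_k'}.$$
In case (i), all these inequalities are strict and $l_{r_1}\ge1$. Put $\kappa=2$ in case (i) and $\kappa=1$ in case (ii). Since the weights are integers,
$$l_{r_i}\ge\kappa i-1,\qquad l_{r_i'}\ge\kappa i,\qquad \mu\ge\kappa k.$$

If $k=m-2$, then $J=\{r_1',\dots,r_k',\alpha,\alpha'\}$, and
$$W\ge\kappa\Big(\frac{k(k+1)}2+2k\Big)=\kappa\Big(\frac{m(m+1)}2-3\Big).$$
If $k=m-3$, then $J$ also contains $r'$, where $r$ is the exceptional element of Step 4. Both $l_{r'}$ and $l_{\alpha'}$ exceed $\mu$, so
$$W\ge\kappa\Big(\frac{k(k+1)}2+3k\Big)+2=\kappa\Big(\frac{m(m+1)}2-6\Big)+2.$$
Together with (4.2), these inequalities prove (i) and (ii). $\square$

**Remark 4.1** By part (ii), the limits of linear perturbations of (4.1) fail to be dense in $\mathcal L(M)$ for every $m\ge4$. Example 2.1 shows that degree $m+1$ is also necessary when $m=1$. For $2\le m\le10$ we have not determined the exact degree needed to reach every limit set.

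## 5 Second-order cone constraints

We now show that the linear bound does not extend to second-order cone programs. The cone of positive semidefinite $2\times2$ matrices is a three-dimensional second-order cone, and Definitions 1.1 and 1.2 apply unchanged to variables in such cones.

Let $m\ge2$ and $k=m-1$. Take variables $x\in\mathbb R^k_+$ and
$$Z_j=\begin{pmatrix}f_j&g_j\\ g_j&h_j\end{pmatrix}\succeq0,\qquad j=1,\dots,k,$$
subject to the $m$ independent equations
$$g_1=0,\qquad h_j+g_{j+1}=0\quad(j<k),\qquad h_k=0. \tag{5.1}$$
The repeated squaring in this system goes back to Khachiyan's example (see [12]). It is easy to produce exponential orders in it. What has to be proved is that a prescribed limit forces them.

Let $P$ be obtained from the solution set, in the same cones, of
$$g_1=x_1-2,\qquad h_j+g_{j+1}=x_{j+1}-2\quad(j<k),\qquad \sum_j(f_j+h_j)=1 \tag{5.2}$$
by replacing all coordinates $g_j,h_j$ by zero. Since $|g_j|\le1/2$ in (5.2), every $x_i$ is at least $3/2$ on $P$.

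**Theorem 5.1** *The set $P$ is reached by a perturbation of (5.1) of degree at most $d$, with $q$ idle variables, if and only if $d(m+q)\ge2^m-1$.*

**Proof.** *Sufficiency.* In (5.2), replace $g_j$ and $h_j$ by $\varepsilon^{-2^{j-1}}g_j$ and $\varepsilon^{-2^j}h_j$. This preserves the cones. Multiply equation $i$ by $\varepsilon^{w_i}$, where $w_i=2^{i-1}$. The result is a polynomial perturbation of (5.1), and $\sum_iw_i=2^m-1$.

Append the idle equations, with $w_i=0$, and apply Lemma 3.4. We get a perturbation of degree at most $d$. After row operations and undoing the scaling, it differs by $O(\varepsilon)$ from (5.2) with $t=\mathbf 1$ appended. That system has full rank, a bounded feasible set and a solution interior to the cones. The proof of Lemma 3.1 applies, so the limit is $P\times\{\mathbf 1\}$.

*Necessity.* Write (5.1) as $BZ=0$ and apply Lemma 4.1. The first coordinate of $E^{-1}B(\varepsilon)Z$ is $\sum_j\operatorname{tr}(C_jZ_j)$, where the $C_j(\varepsilon)$ are rational and positive definite. The feasible $Z$ are the positive semidefinite tuples for which this sum is $1$.

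The choice $Z_j=C_j^{-1}/2$, with the other blocks zero, is feasible. Also, the largest feasible value of $f_j$ is $(C_j^{-1})_{11}$. Convergence to $P$ therefore gives $C_j^{-1}\to\operatorname{diag}(1,0)$. So we can write
$$C_j^{-1}=H_jH_j^T,\qquad H_j=O_j\operatorname{diag}(\sigma_j,\tau_j),$$
with orthogonal $O_j\to I$, $\sigma_j\to1$ and $0<\tau_j\to0$. Since $\sigma_j^2\tau_j^2=1/\det C_j$ is rational, $\tau_j$ is of exact order $\varepsilon^{a_j}$, where $2a_j$ is a positive integer.

Substitute $Z_j=H_jY_jH_j^T$. The feasible set is then parametrized by $Y_j\succeq0$, $\sum_j\operatorname{tr}Y_j=1$, with
$$(1,x)=V(\varepsilon)Y,\qquad EV=\widehat B\Lambda. \tag{5.3}$$
Here $\widehat B$ is $B(\varepsilon)$ composed with conjugation by the $O_j$, so $\widehat B\to B$. The matrix $\Lambda$ is diagonal, with entries $\sigma_j^2,\ \sigma_j\tau_j,\ \tau_j^2$ at the coordinates $f_j,g_j,h_j$. The admissible $Y$ span their space and the feasible sets are uniformly bounded, so $V$ is bounded. Let $V\to V_0$ along a sequence $\varepsilon\downarrow0$. Then $P$ is parametrized by $(1,x)=V_0Y$ and $f_j=(Y_j)_{11}$.

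Consider the face of $P$ on which $f_2=\dots=f_k=0$. By (5.2), on this face $x-2\cdot\mathbf 1$ takes the values $(g_1,h_1,\dots,h_{k-1})$, so the vectors $(1,x,f_1)$ span $\mathbb R^{k+2}$. In the parametrization by $Y$, only the $k+2$ coordinates $f_1,g_1,h_1,\dots,h_k$ can be nonzero on this face. Hence $Y\mapsto(V_0Y,(Y_1)_{11})$ is nonsingular on these coordinates. It follows that
$$\det(V_0)_J\ne0\qquad\text{for}\qquad J=\{g_1,h_1,\dots,h_k\}.$$
Since $B_J=I$, taking determinants in (5.3) gives
$$W=a_1+2(a_1+\dots+a_k).$$
In particular, $a_1$ is an integer, so $a_1\ge1$.

For $j<k$, replacing $h_j$ by $g_{j+1}$ in $J$ gives another basis of $B$. As $V$ is bounded, (5.3) for this basis gives $W\le W-2a_j+a_{j+1}$. Thus $a_j\ge2^{j-1}$ for all $j$, and
$$d(m+q)\ge W\ge1+2(2^k-1)=2^m-1.\qquad\square$$
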